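# Sharp risk bounds for joint versus separate SURE estimators in heteroscedastic hierarchical normal models

Claude

*Autonomous unpublished manuscript*

Bivariate shrinkage estimators tuned by Stein's unbiased risk estimate (SURE) make use of known noise correlations. We determine how much this can gain or lose, in oracle quadratic risk, relative to shrinking each coordinate separately. Suppose that each absolute correlation is at most $\gamma<1$ times the ratio of the smaller to the larger standard deviation. Then the risk ratio lies between $1-\gamma$ and $\sqrt{(1+\gamma)/(1-\gamma)}$. Both constants are sharp over all configurations of means and such covariances, and a full prior covariance matrix does not lower the upper one. At $\gamma=1$, the condition of Ghoreishi (2018), the ratio is unbounded, but a power bound holds with sharp exponent $2/3$. Under a matrix form of the condition with $\gamma<1$, we also find both constants in every dimension $p\ge4$, and they do not depend on $p$.

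Keywords: Heteroscedasticity; Kantorovich inequality; Multivariate shrinkage; Oracle risk; Stein's unbiased risk estimate.

2020 Mathematics Subject Classification: 62C12, 62J07, 62H12

## 1. Introduction

Since James and Stein (1961), shrinkage has been a standard way to estimate many normal means. For unequal variances, Xie et al. (2012) took the posterior means of a normal hierarchical model and chose the hyperparameters by SURE. Under moment conditions, their estimator is asymptotically as good as the best member of its family, even when the hierarchical model is wrong.

Ghoreishi (2018) carried this program over to pairs with known standard deviations $a_{1i},a_{2i}$ and correlations $\rho_i$, using a diagonal prior covariance. The optimality theorems of that paper assume moment conditions, correlations of one sign, and

$$|\rho_i|\le \frac{\min\{a_{1i},a_{2i}\}}{\max\{a_{1i},a_{2i}\}}. \tag{1.1}$$

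Kwon (2025) proved optimality for a full prior covariance in any fixed dimension, assuming bounded fourth moments, noise eigenvalues bounded away from zero, and a restricted range of shrinkage locations.

These theorems compare an estimator with its own family. Under correlated noise, neither multivariate family in general contains the simplest competitor, which applies the method of Xie et al. to each coordinate. Han and Zhang (2026, Example 2.6) show that coordinatewise estimation loses accuracy when a normal prior is correct. We have found no general comparison, in either direction, for the arbitrary means that SURE is designed to handle.

Our contributions are the following.

1) We give an exact formula for the extreme ratios of the joint and separate oracle risks over a class of covariance matrices, under two structural conditions on the class.

2) We evaluate the formula for pairs, and for an operator norm version of (1.1) in dimensions $p\ge4$. Under (1.1), joint shrinkage can be worse than separate shrinkage by an arbitrarily large factor, however it is tuned and even with a full prior covariance.

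3) We identify what (1.1) does guarantee for pairs. If separate shrinkage reduces the unshrunk risk to a fraction $s$, joint shrinkage reduces it to at most $4.5s^{2/3}$, and the exponent is sharp. Without (1.1), joint shrinkage may gain almost nothing while $s$ is arbitrarily small.

The closest results in spirit are the sharp efficiency bounds for least squares of Bloomfield and Watson (1975), and the comparison of principal component and ridge regression by Dhillon et al. (2013). Like the latter, our upper bounds compare bias and variance separately. The main task here is to construct matching examples that work against all hyperparameters at once.

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 evaluate the bounds in the settings studied by Ghoreishi (2018). All proofs are in the appendix.

## 2. Preliminaries

Let $Y_i\sim N_p(\theta_i,A_i)$, $i=1,\dots,N$, be independent, with known positive definite $A_i$. Let $D_i$ be the diagonal part of $A_i$. A *configuration* is a finite list $(\theta_i,A_i)_{i\le N}$ whose means are not all equal. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

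The estimators $\hat\theta_i=\mu+U_i(Y_i-\mu)$ have quadratic risk

$$R(\Lambda,\mu)=\frac1N\sum_{i=1}^N\Big\{\operatorname{tr}(U_iA_iU_i')+|(I-U_i)(\theta_i-\mu)|^2\Big\}, \tag{2.1}$$

where $U_i$ depends on a prior covariance $\Lambda$ in one of three ways.

| Family | $U_i$ | $\Lambda$ | Oracle risk |
|---|---|---|---|
| Separate (Xie et al.) | $\Lambda(\Lambda+D_i)^{-1}$ | positive diagonal | $R_S$ |
| Joint (Ghoreishi) | $\Lambda(\Lambda+A_i)^{-1}$ | positive diagonal | $R_J$ |
| Full (Kwon) | $\Lambda(\Lambda+A_i)^{-1}$ | positive definite | $R_F$ |

The oracle risk is the infimum of (2.1) over $\Lambda$ and $\mu\in\mathbb R^p$. All three oracle risks are positive, and $R_F\le R_J$. None exceeds the unshrunk risk $R_0=N^{-1}\sum_i\operatorname{tr}A_i$. The unbiased estimate of (2.1) is

$$SURE(\Lambda,\mu)=\frac1N\sum_{i=1}^N\Big\{|(I-U_i)(Y_i-\mu)|^2+2\operatorname{tr}(U_iA_i)-\operatorname{tr}A_i\Big\}.$$

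The following elementary form of the known optimality theorems turns our results into statements about tuned estimators.

**Lemma 2.1.** Fix a configuration and one of the three families. Repeat the configuration $m$ times and let $m\to\infty$.

i) For every data-dependent choice of $(\Lambda,\mu)$, the lower limit of the risk is at least the oracle risk.

ii) If $(\Lambda,\mu)$ minimizes SURE to within $1/m$, with or without the restriction $|\mu_j|\le\max_i|Y_{ji}|$, then the risk converges to the oracle risk.

**Remark 2.1.** A repeated configuration has finitely many distinct means and covariances. It therefore meets the moment and eigenvalue assumptions of Ghoreishi (2018) and Kwon (2025).

## 3. Sharp risk comparisons for the SURE estimators

Let $\mathcal A$ be a class of positive definite $p\times p$ matrices. For $A\in\mathcal A$ with diagonal part $D=\operatorname{diag}(d_j)$, define the variance inflation factors and their supremum by

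$$v_j(A)=d_j(A^{-1})_{jj},\qquad V=\sup_{A\in\mathcal A}\max_j v_j(A).$$

For $t>0$ and diagonal $\Pi$, put

$$H_t(A,\Pi)=\Pi+t(I-\Pi)DA^{-1},$$

$$h_+(t)=\sup\|H_t(A,\Pi)^{-1}\|^2,\qquad h_-(t)=\sup\|H_t(A,\Pi)\|^2.$$

These suprema run over $A\in\mathcal A$ and the $2^p$ diagonal matrices $\Pi$ with entries in $\{0,1\}$.

**Lemma 3.1.** Consider one observation with covariance $A\in\mathcal A$. Compare the joint estimator at $(t\Lambda,\mu)$ with the separate estimator at $(\Lambda,\mu)$.

i) Their biases satisfy $|b_J|^2\le h_+(t)|b_S|^2$ and $|b_S|^2\le h_-(t)|b_J|^2$.

ii) In each coordinate, the ratio of joint to separate variance lies between $\min\{1/V,t^2\}$ and $\max\{1,Vt^2\}$.

The lemma suggests the constants

$$K_+=\inf_{t>0}\max\{Vt^2,\,h_+(t)\},\qquad K_-=\inf_{t>0}\max\{t^{-2},\,h_-(t)\},$$

which may be infinite. They are exact under the following conditions.

- **A1)** $\mathcal A$ contains all positive diagonal matrices and is closed under multiplication by positive scalars.
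- **A2)** $\sup_{A\in\mathcal A}\min_j v_j(A)=V$.

Condition A2 is automatic for $p=2$, where $v_1=v_2=1/(1-\rho^2)$. Below, suprema and infima of risk ratios run over all configurations with covariances in the stated class.

**Theorem 3.1.** For any class $\mathcal A$, we have $1/K_-\le R_J/R_S\le K_+$. Under A1, $\inf R_J/R_S=1/K_-$. Under A1 and A2,

$$\sup\frac{R_J}{R_S}=\sup\frac{R_F}{R_S}=K_+.$$

Thus, in the worst case, optimizing over all prior covariance matrices does no better than multiplying the separate hyperparameters by one scalar.

For pairs, let $0<r<1$ and $r\le\gamma<\infty$, and let $\mathcal A(r,\gamma)$ consist of the matrices with

$$|\rho|\le r,\qquad |\rho|\le\gamma\,\frac{\min\{a_1,a_2\}}{\max\{a_1,a_2\}}.$$

**Theorem 3.2.** Put $g=1-r^2$ and

$$\sigma=\tfrac12(\gamma+r^2/\gamma)+\sqrt{1+\tfrac14(\gamma-r^2/\gamma)^2}.$$

Let $k_+$ and $k_-$ be the unique solutions in $(1,\infty)$ of

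$$\frac1{gk_+^2}+\frac{\gamma^2}{k_+-1}=1,\qquad \frac1{k_-^2}+\frac{\gamma^2}{k_-(k_--1)}=g^2.$$

The sharp constants for $\mathcal A(r,\gamma)$ are $K_+=\max\{\sigma/\sqrt g,\,k_+\}$ and $K_-=\max\{\sigma/g,\,k_-\}$. In particular, for $r=\gamma<1$,

$$\inf\frac{R_J}{R_S}=1-\gamma,\qquad \sup\frac{R_J}{R_S}=\sup\frac{R_F}{R_S}=\sqrt{\frac{1+\gamma}{1-\gamma}}. \tag{3.1}$$

The same values hold if all correlations must be nonnegative, or all nonpositive.

**Remark 3.1.** Condition (1.1) corresponds to $\gamma=1$. Letting $r\uparrow1$ shows that under (1.1) the ratio $R_J/R_S$ has infimum $0$ and supremum $\infty$. As $r\downarrow0$, the extreme ratios tend to about $0.555$ and $2.247$. So even vanishing correlations do not make the two methods uniformly equivalent under (1.1).

**Remark 3.2.** The upper constant in (3.1) has a simple explanation. For very precise observations, using the correlation can multiply the squared bias by $(1+\gamma)^2$. For very noisy ones, it can multiply the variance by $1/(1-\gamma^2)$. Rescaling $\Lambda$ trades one factor against the other but leaves their geometric mean unchanged.

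For $p=2$ we have $\|AD^{-1}-I\|=|\rho|\max\{a_1,a_2\}/\min\{a_1,a_2\}$. This gives a version of the correlation condition in every dimension.

**Theorem 3.3.** Let $0<\gamma<1$ and $\mathcal A=\{A:\|AD^{-1}-I\|\le\gamma\}$. Let $K(\gamma)>1$ solve

$$K+\frac1K=1+\frac1{1-\gamma^2}.$$

For every $p\ge2$,

$$1-\gamma\le R_J/R_S\le K(\gamma),$$

and the lower constant is sharp. For every $p\ge4$, $\sup R_J/R_S=\sup R_F/R_S=K(\gamma)$.

For $p=3$ the supremum lies between the value in (3.1) and $K(\gamma)$. We have not determined it.

The last theorem describes what remains when the ratio is unbounded.

**Theorem 3.4.** Let $p=2$.

i) Under (1.1), $R_J\le\frac92R_S^{2/3}R_0^{1/3}$.

ii) There are configurations satisfying (1.1), with nonnegative correlations and $R_S/R_0$ arbitrarily small, for which $R_F\ge\frac1{100}R_S^{2/3}R_0^{1/3}$.

iii) If (1.1) is dropped, then for any $r,\delta\in(0,1)$ there is a configuration with all $\rho_i\in\{0,r\}$ such that $R_S\le\delta R_0$ and $R_F\ge(1-\delta)R_0$.

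**Remark 3.3.** Our examples use widely varying precisions, and means that depend on precision. Some such dependence is necessary for $R_F>R_S$: if every covariance occurs with the same list of means, the closure of the full family contains the best affine rule given the covariance. Robustness to this dependence is, however, a principal reason for using SURE.

## 4. Numerical illustration

The three simulation scenarios of Ghoreishi (2018) take $\rho_i=\gamma\min\{a_{1i},a_{2i}\}/\max\{a_{1i},a_{2i}\}$ and draw the means from the assumed prior. Table 1 gives the exact extremes for the same values of $\gamma$, when the correlations are bounded in this way and the means and variances are arbitrary.

Table 1. Extreme values of $R_J/R_S$, from Theorems 3.2 and 3.3

| Scenario | $\gamma$ | Infimum | Supremum, $p=2$ | Supremum, $p\ge4$ |
|---|---|---|---|---|
| I | 0.95 | 0.05 | 6.245 | 11.167 |
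| II | 0.25 | 0.75 | 1.291 | 1.294 |
| III | 0.05 | 0.95 | 1.051 | 1.051 |

## 5. Application to a real dataset

Ghoreishi (2018) analyzes arcsine-transformed trinomial counts from 24 university departments. In the normal approximation, the two coordinates have equal variances. Condition (1.1) then holds automatically, and (3.1) applies with any $\gamma<1$ that bounds the absolute correlations.

For the first semester, the largest absolute plug-in correlation is about $0.510$, for Quranic Sciences. If we treat these correlations as known and take $\gamma=0.52$, then

$$0.48\,R_S\le R_J\le1.78\,R_S$$

whatever the true means are. Such an interval can be computed before either estimator is fitted.

## Appendix

We first compactify the hyperparameters. With $W=\Lambda(\Lambda+I)^{-1}$,

$$\Lambda(\Lambda+A)^{-1}=W\{W+A(I-W)\}^{-1}. \tag{A.1}$$

The right side is continuous on the compact set $0\preceq W\preceq I$. Indeed, if $Wx+A(I-W)x=0$, taking the inner product with $(I-W)x$ gives $(I-W)x=0$, and hence $x=0$. So the matrices $U_i$ are bounded for a fixed configuration, and admitting singular $\Lambda$ does not change any oracle risk.

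### Proof of Lemma 2.1

Let $\xi_i=Y_i-\theta_i$, $b_i=(I-U_i)(\theta_i-\mu)$ and $R=R(\Lambda,\mu)$. The loss and SURE are averages of quadratic polynomials in the $\xi_i$, and both have mean $R$. The quadratic coefficients are bounded, and the linear coefficients are $O(|b_i|)=O(\sqrt R)$. All coefficients are constant across repetitions.

Let $\Delta_m$ be the largest deviation of a first or second sample moment of the noise, taken across repetitions, from its expectation. Then $E\Delta_m^2=O(1/m)$. For any $\delta\in(0,1)$, the loss and SURE each differ from $R$ by at most

$$C\Delta_m(1+\sqrt R)\le\delta R+Z_m,\qquad Z_m=C\Delta_m+\frac{C^2\Delta_m^2}{4\delta},$$

simultaneously for all $(\Lambda,\mu)$. Since $EZ_m\to0$, part i) follows.

Comparing the SURE minimizer with a fixed $(\Lambda,\mu)$ bounds the upper limit of its risk by $(1+\delta)^2(1-\delta)^{-1}R(\Lambda,\mu)$. This gives ii). Under the restriction on $\mu$, a fixed $\mu$ is allowed with probability tending to one, and on the complementary event we compare with $\mu=0$. $\square$

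### Proof of Lemma 3.1

i) Put $S=D(D+\Lambda)^{-1}$. Up to a common sign, $b_S=S(\theta-\mu)$ and $(I+t\Lambda A^{-1})b_J=\theta-\mu$. Since $S\Lambda=(I-S)D$,

$$b_S=H_t(A,S)\,b_J.$$

The matrix $H=H_t(A,S)$ is invertible for every diagonal $S$ with entries $s_j\in[0,1]$. Indeed, $Hb=0$ forces $b_j(A^{-1}b)_j\le0$ for every $j$, so $b'A^{-1}b\le0$.

Now vary a single $s_j$ over $[0,1]$. This changes one row of $H$ affinely. By the Sherman–Morrison formula, $H^{-1}=M_0+s_j(1+as_j)^{-1}M_1$ for fixed $M_0,M_1,a$, with $1+as_j\neq0$ on $[0,1]$. Thus both $H$ and $H^{-1}$ stay on the segments joining their endpoint values. By convexity of the norm, applied one coordinate at a time, $\|H\|$ and $\|H^{-1}\|$ are each maximized at some $S$ with entries in $\{0,1\}$.

ii) Fix $j$ and put $P=D^{-1/2}AD^{-1/2}$, $L=\Lambda D^{-1}$ and $l=L_{jj}$. Let $w$ be the multiple of $(tL+P)^{-1}e_j$ with $w_j=1$. Set $v=w'Pw$ and $c=e_j'Pw$. Then $(tL+P)w=(tl+c)e_j$, and the two variances are

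$$\operatorname{Var}_J=\frac{d_jt^2l^2v}{(tl+c)^2},\qquad \operatorname{Var}_S=\frac{d_jl^2}{(l+1)^2}. \tag{A.2}$$

Taking the inner product with $w$ gives $c=v+t\sum_{k\ne j}L_{kk}w_k^2\ge v$. The Cauchy–Schwarz inequality gives $c^2\le v$ and $1\le v\,(P^{-1})_{jj}$. Therefore

$$1/v_j(A)\le v\le c\le\sqrt v\le1. \tag{A.3}$$

The variance ratio equals $v\{(tl+t)/(tl+c)\}^2$. It lies between $v\in[1/V,1]$ and $t^2v/c^2\in[t^2,Vt^2]$. $\square$

### Two lemmas for the lower bounds

A *weighted design* is a finite list of triples (weight, covariance, mean), not all with mean zero. The triple $(w,A,\theta)$ stands for two equal groups with means $\theta$ and $-\theta$, whose combined size is proportional to $w$. This symmetry makes $\mu=0$ optimal for every $\Lambda$.

We use unnormalized weighted sums of risks, since a common factor affects none of our claims. Changing the weights by factors in $[1,1+\delta]$ changes every risk by a factor in the same interval. So the weights can be made rational, and it suffices to construct weighted designs.

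Fix $A,\tilde A\in\mathcal A$, a set $B$ of coordinates, and a vector $u\ne0$. For small $\varepsilon>0$, consider the following design, whose covariances lie in $\mathcal A$ under A1.

| Group | Weight | Covariance | Mean |
|---|---|---|---|
| 1 | $1$ | $\varepsilon A$ | $u_j/\varepsilon$ on $B$, $u_j$ off $B$ |
| 2 | $\varepsilon^{-1}$ | $\varepsilon^{-1}\tilde A$ | $0$ |
| 3 | $\varepsilon^{-3}$ | diagonal, $\varepsilon^4$ on $B$, $\varepsilon^2$ off $B$ | $0$ |

Let $(G,\tilde G)$ denote $(A,\tilde A)$ for the joint family, and their diagonal parts for the separate family. Call $(b,\lambda)\in\mathbb R^p\times[0,\infty)^B$ *feasible* if

$$b_j=u_j\quad(j\notin B),\qquad \lambda_j(G^{-1}b)_j=u_j\quad(j\in B).$$

Its *cost* is $|b|^2+\sum_{j\in B}\lambda_j^2(\tilde G^{-1})_{jj}$.

**Lemma A.1.** For either family, as $\varepsilon\to0$, the lower limit of the oracle risk is at least the infimum of the feasible costs. The upper limit is at most the cost of any feasible pair with all $\lambda_j>0$.

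*Proof.* Up to sign, the bias $b$ in group 1 solves

$$\varepsilon b_j+\lambda_j(G^{-1}b)_j=u_j\quad(j\in B),\qquad b_j+\frac{\lambda_j}{\varepsilon}(G^{-1}b)_j=u_j\quad(j\notin B). \tag{A.4}$$

Take $\varepsilon\to0$ along a sequence, with matrices $\Lambda$ of bounded risk. Group 1 shows that $b$ is bounded. For $j\notin B$, group 3 contributes $\varepsilon^{-1}\lambda_j^2/(\lambda_j+\varepsilon^2)^2$, so $\lambda_j=o(\varepsilon^2)$.

Group 2 contributes $\varepsilon^{-2}\operatorname{tr}(U\tilde AU')$, where $U=\varepsilon\Lambda(\varepsilon\Lambda+\tilde G)^{-1}$. Hence $U=O(\varepsilon)$, and $\Lambda=\varepsilon^{-1}(I-U)^{-1}U\tilde G$ is bounded.

Along a subsequence, $(b,\lambda)$ converges, and its limit is feasible by (A.4). The contribution of group 2 converges to

$$\operatorname{tr}(\Lambda\tilde G^{-1}\tilde A\tilde G^{-1}\Lambda)=\sum_{j\in B}\lambda_j^2(\tilde G^{-1})_{jj}.$$

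This proves the first claim.

For the second, use the given $\lambda_j$ on $B$ and zero off $B$. The limiting system (A.4) is nonsingular because $(G^{-1})_{BB}$ is positive definite, so the bias converges to $b$. Group 2 converges as above, and the variances in groups 1 and 3 contribute $O(\varepsilon)$. $\square$

**Lemma A.2.** Any weighted design can be enlarged by groups with diagonal covariances, indexed by $\eta\to0$, so that the new risks satisfy

$$\limsup R_S^\eta\le R_S,\qquad \liminf R_F^\eta\ge R_J,\qquad R_0^\eta\to R_0.$$

*Proof.* For each $j$, add a group with weight $\eta$, covariance $A^{(j)}=I+(\eta-1)e_je_j'$ and mean $e_j/\eta$. At a fixed positive diagonal $\Lambda$, it adds at most $\eta(p+\lambda_j^{-2})$ to the separate risk. It adds at most $\eta p$ to $R_0$. This proves the first and third claims.

Now take positive definite $\Lambda_\eta$ with bounded risk in the full family. Pass to a subsequence along which $W=\Lambda_\eta(\Lambda_\eta+I)^{-1}$ converges. The $j$th new group contributes at least $|y|^2/\eta$, where

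$$\{I+\Lambda_\eta(A^{(j)})^{-1}\}\,y=e_j.$$

Thus $y\to0$. Multiplying this equation by $I-W$ gives

$$y+c\,We_j=e_j,\qquad c=1+(\eta^{-1}-1)y_j.$$

Since $\|W\|\le1$, we have $\liminf|c|\ge1$, and so $W_{kj}\to0$ for $k\ne j$. The limit of $W$ is therefore diagonal. By continuity in (A.1), the original groups contribute at least $R_J$ in the limit. $\square$

### Proof of Theorem 3.1

Sum Lemma 3.1 over the observations and minimize over $(\Lambda,\mu)$. This gives

$$R_J\le\max\{1,Vt^2,h_+(t)\}R_S,\qquad R_S\le\max\{V,t^{-2},h_-(t)\}R_J.$$

Taking $\Pi=I$ shows that $h_+(t)\ge1$. Taking $\Pi=0$ shows that $h_-(t)\ge t^2V^2$, so $\max\{t^{-2},h_-(t)\}\ge V$. The two inequalities of the theorem follow.

For sharpness, we choose below $t$, $A$, $\Pi$, $\tilde A$ and a unit vector $x$. Given these, write $H=H_t(A,\Pi)$, $B=\{j:\Pi_{jj}=0\}$ and $\alpha=\sum_{j\in B}x_j^2$. We apply Lemma A.1 with

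$$\lambda_j^0=|x_j|\tilde A_{jj}^{1/2},\quad u_j=\lambda_j^0x_j/d_j\quad(j\in B),\qquad u_j=x_j\quad(j\notin B).$$

All sums below run over $j\in B$ with $x_j\ne0$. Feasibility forces $\lambda_j>0$ for these indices.

*The upper constant.* Let $0<K<K_+$. There is a $t$ with $Vt^2>K$ and $h_+(t)>K$. If $V<\infty$, take $K<Vt^2<K_+$. Otherwise take $t$ small and use $h_+(t)\ge t^{-2}$. Choose $A,\Pi,x$ with $|H'x|^2<1/K$. By A2, choose $\tilde A$ with $t^2v_j(\tilde A)>K$ for every $j$.

For the separate family, $(x,\lambda^0)$ is feasible with cost $1+\alpha$. Any zero entries of $\lambda^0$ may be replaced by small positive numbers without losing feasibility. Hence $\limsup R_S\le1+\alpha$.

For the joint family, take any feasible $(b,\lambda)$ and put $\ell_j=\lambda_j/(t\lambda_j^0)$. Then $(Hb)_j=x_j/\ell_j$ for the indices in our sums, and $(Hb)_j=x_j$ off $B$. Therefore

$$|b|^2\ge K(x'Hb)^2=K\Big\{1+\sum x_j^2(\ell_j^{-1}-1)\Big\}^2\ge K\Big\{1+2\sum x_j^2(\ell_j^{-1}-1)\Big\}.$$

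Also $\lambda_j^2(\tilde A^{-1})_{jj}=t^2v_j(\tilde A)x_j^2\ell_j^2\ge Kx_j^2\ell_j^2$. Since $2/\ell+\ell^2\ge3$, the cost is at least $K(1+\alpha)$. Thus $\liminf R_J/R_S\ge K$. Lemma A.2 transfers this bound to $R_F$, and $R_F\le R_J$ gives equality of the two suprema.

*The lower constant.* Let $0<K<K_-$ and choose $t$ with $K<t^{-2}<K_-$. Then $h_-(t)>K$. Choose $A,\Pi,x$ with $|H^{-1}x|^2<1/K$, and take $\tilde A=I$.

For the joint family, $(H^{-1}x,\,t\lambda^0)$ is feasible, with cost $|H^{-1}x|^2+t^2\alpha\le(1+\alpha)/K$. Zero entries of $\lambda^0$ are handled as before. For the separate family, every feasible pair costs at least

$$1-\alpha+\sum\big(x_j^4/\lambda_j^2+\lambda_j^2\big)\ge1+\alpha.$$

Hence $\limsup R_J/R_S\le1/K$. $\square$

### Proof of Theorem 3.2

Conditions A1 and A2 hold, also under a sign restriction. Changing the sign of $\rho$ changes none of the norms involved, so take $\rho\ge0$. Then $V=1/g$ and

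$$AD^{-1}=\begin{pmatrix}1&e\\ f&1\end{pmatrix},\qquad e=\frac{\rho a_1}{a_2},\quad f=\frac{\rho a_2}{a_1}.$$

The closure of the set of possible $(e,f)$ is $\{0\le e,f\le\gamma,\ ef\le r^2\}$. The norm of this matrix is $(e+f)/2+\sqrt{1+(e-f)^2/4}$. It increases in each variable, and on the curve $ef=r^2$ it is largest at $e=\gamma$, where it equals $\sigma$. Moreover $\|DA^{-1}\|=\|AD^{-1}\|/(1-ef)$. So $\Pi=0$ contributes $\sigma^2/t^2$ to $h_+$ and $t^2\sigma^2/g^2$ to $h_-$, while $\Pi=I$ contributes $1$ to each.

The two remaining choices of $\Pi$ are symmetric. For $\Pi=\operatorname{diag}(0,1)$,

$$H_t^{-1}=\begin{pmatrix}(1-ef)/t&e\\0&1\end{pmatrix}.$$

The norm of a nonnegative matrix increases with its entries. Hence the suprema of $\|H_t^{-1}\|$ and $\|H_t\|$ are, respectively, the norms of

$$\begin{pmatrix}1/t&\gamma\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}t/g&t\gamma/g\\0&1\end{pmatrix}.$$

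For $K>1$, a Schur complement shows that the matrix with rows $(a,b)$ and $(0,1)$ has squared norm at most $K$ exactly when $a^2/K+b^2/(K-1)\le1$.

Since $h_+$ is nonincreasing, $K_+$ is the least $K$ with $h_+(\sqrt{gK})\le K$. This inequality says that $K\ge\sigma/\sqrt g$ and $K\ge k_+$. Similarly, $K_-$ is the least $K$ with $h_-(K^{-1/2})\le K$, which says that $K\ge\sigma/g$ and $K\ge k_-$.

Finally let $r=\gamma$, so that $\sigma=1+r$. At $K=\sigma/\sqrt g$ we have $K-1\ge r(2+r)/2$. As $(2+r)^2\ge2(1+r)^2$,

$$\frac1{gK^2}+\frac{r^2}{K-1}\le\frac1{(1+r)^2}+\frac{2r}{2+r}\le1.$$

Thus $k_+\le\sigma/\sqrt g$. At $K=\sigma/g=1/(1-r)$, the left side of the equation for $k_-$ equals $(1-r)^2(1+r)\le g^2$. Thus $k_-\le\sigma/g$, and (3.1) follows. $\square$

### Proof of Theorem 3.3

Put $g=1-\gamma^2$. The correlation matrix $P$ is similar to $AD^{-1}$, so its eigenvalues lie in $[1-\gamma,1+\gamma]$. As in the usual proof of the Kantorovich inequality, $P^{-1}\preceq(2I-P)/g$, and so $V\le1/g$.

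We bound $h_\pm$ by the multiplier argument known as the S-procedure. Given $b$, put $z=DA^{-1}b$ and $q_j=b_j^2-2b_jz_j+gz_j^2$. Then

$$\sum_jq_j=|b-z|^2-\gamma^2|z|^2\le0.$$

Each $(H_tb)_j$ equals either $b_j$ or $tz_j$.

Take $K=K(\gamma)$ and $t^2=gK$. The definition of $K$ gives $g(K^2-K+1)=K$, and expansion shows that

$$K(H_tb)_j^2-b_j^2+\frac{K}{K-1}\,q_j=\begin{cases}\dfrac{K(b_j-gz_j)^2}{g(K-1)},&\Pi_{jj}=1,\\[2ex] \dfrac{(b_j-Kz_j)^2}{K-1},&\Pi_{jj}=0.\end{cases} \tag{A.5}$$

Summing over $j$ gives $h_+(t)\le K$, so $K_+\le K$.

Next take $t^2=1-\gamma$ and consider $b_j^2/(1-\gamma)-(H_tb)_j^2+q_j/\gamma$. If $\Pi_{jj}=0$, this equals $\{b_j-(1-\gamma)z_j\}^2/\{\gamma(1-\gamma)\}$. If $\Pi_{jj}=1$, it is nonnegative because $q_j\ge-\gamma^2b_j^2/g$. Summing gives $K_-\le1/(1-\gamma)$.

For sharpness, first let $p=4$. Since $K-1=\gamma\sqrt{K/g}>\gamma>\gamma^2$, there is a nonzero $\zeta\in\mathbb R^2$ such that $((K-1)\zeta_1,-\gamma^2\zeta_2)'$ has length $\gamma|\zeta|$. Let $Q$ be a reflection taking $\gamma\zeta$ to this vector. Set

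$$E=\gamma\,Q\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A=I+E.$$

The matrix $E$ is symmetric, has zero diagonal, and satisfies $E^2=\gamma^2I$. Thus $A\in\mathcal A$ and $A^{-1}=(I-E)/g$. It follows that $V=1/g$ and that A2 holds.

Take $z=(\zeta_1,\zeta_1,\zeta_2,\zeta_2)'$, $b=Az$ and $\Pi=\operatorname{diag}(0,0,1,1)$. Then $\sum_jq_j=0$, and every square in (A.5) vanishes. So $|b|^2=K|H_tb|^2$ at $t^2=gK$. Since $|H_tb|$ increases with $t$, we have $h_+(t)\ge K$ for $t^2\le gK$, while $Vt^2\ge K$ for larger $t$. Hence $K_+=K$, and Theorem 3.1 applies.

Appending uncorrelated coordinates with mean zero changes neither $R_J$ nor $R_S$. This extends the upper constant from $p=4$, and the lower constant from $p=2$, to all larger dimensions. Lemma A.2 then gives the claim for $R_F$. $\square$

### Proof of Theorem 3.4

i) Under (1.1), the matrices in the proof of Theorem 3.2 have $|e|,|f|\le1$. Hence $h_+(t)\le4/t^2$ for $t\le1$. By (A.2), (A.3) and $(tl+c)^2\ge4tlc$,

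$$\operatorname{Var}_J\le d_j\min\{1,tl/4\}.$$

This is at most $4\operatorname{Var}_S$ if $l\ge1$, and at most $(t/2)\sqrt{d_j\operatorname{Var}_S}$ if $l\le1$. Summing, applying the Cauchy–Schwarz inequality and minimizing gives

$$R_J\le4t^{-2}R_S+\tfrac t2\sqrt{R_0R_S}.$$

Take $t=(R_S/R_0)^{1/6}$.

ii) For small $\delta>0$, take two groups of weight one. The first has covariance $\delta^2I$ and mean $\delta^{-1/2}(1,1)'$. The second has unit variances, correlation $\rho=1-\delta$ and mean zero. Then $2\le R_0\le4$, and $\Lambda=\delta^{3/4}I$ gives $R_S\le6\delta^{3/2}$.

For the joint family, assume by symmetry that $\lambda_1\ge\lambda_2$. If $\lambda_1\le\delta$, the first group has squared bias at least $\delta/2$. If $\lambda_1>\delta$, apply (A.2) with $t=1$ to the first coordinate of the second group. Here

$$c=1-\frac{\rho^2}{1+\lambda_2}\le2\delta+\lambda_2\le3\lambda_1,\qquad v\ge1-\rho^2\ge\delta,$$

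so the variance is at least $\delta/16$. Thus $R_J\ge\delta/16\ge R_S^{2/3}R_0^{1/3}/84$. Lemma A.2 completes the proof.

iii) Take four groups of weight one. The first has covariance $I$ and mean zero. The second has covariance $\varepsilon I$ and mean $\varepsilon^{-1/2}(1,1)'$. The third has

$$A=\begin{pmatrix}\varepsilon&r\varepsilon^2\\ r\varepsilon^2&\varepsilon^3\end{pmatrix},\qquad \theta=(0,\varepsilon^{-5/2})',$$

and the fourth is the third with its coordinates exchanged.

As $\varepsilon\to0$, $R_0\to2$. For fixed $\lambda>0$, the separate risk at $\Lambda=\lambda I$ tends to $2\lambda^2/(1+\lambda)^2$. Hence $R_S\to0$.

Now take joint estimators with bounded risk. The second group forces $\lambda_1,\lambda_2\ge\varepsilon$ for small $\varepsilon$. The first coordinate of the bias in the third group then has absolute value

$$\frac{\lambda_1r\varepsilon^{-1/2}}{\det(A+\Lambda)}\ge\frac{r\varepsilon^{-1/2}}{4\lambda_2}.$$

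Therefore $\lambda_2\to\infty$, and the fourth group likewise gives $\lambda_1\to\infty$. The risk of the first group tends to $2$, so $R_J/R_0\to1$. Lemma A.2 transfers this to $R_F$. $\square$
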